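# Limits of Learning with SGD and Structured Orthogonal Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of Hadamard and sign matrices yield $D$ random features of a $D$-dimensional input in time $O(D\log D)$. Carratino, Rudi and Rosasco proved that SGD reaches the optimal error $1/\sqrt n$ with about $\sqrt n$ independent features, and suggested that their analysis should extend to such dependent features. We show that for structured orthogonal random features (SORF) it does not. On an explicit mixture of Gaussians a whole block is worth one feature, and every estimator in the span of the features needs order $D\sqrt n$ of them. This is tight, and it cancels the speed-up. We then show that on bounded inputs the guarantee is recovered up to logarithms, for the kernel that SORF induces. For the Gaussian kernel a second obstruction remains: on the unit ball the worst case error due to $M$ features is $1/M+1/D$, up to logarithms.

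## 1 Introduction

Large scale learning algorithms are judged by the accuracy they reach on a given computational budget. For nonparametric least squares, Carratino, Rudi and Rosasco [1] showed that one pass of stochastic gradient descent (SGD) over $n$ points, with about $\sqrt n$ random features, attains the minimax rate. In dimension $D$ this takes time of order $Dn\sqrt n$, most of it spent on random projections.

Fast transforms are the usual way to remove the factor $D$, but they produce dependent features. In [1, Section 2.2] the authors expect their analysis to carry over to the constructions of [2, 3], and leave this to later work. We answer the question for SORF, the fast construction of [2].

The table shows the worst case excess risk caused by using $M$ features, for targets of bounded RKHS norm. Independent features for the corresponding kernel give $O(1/M)$ in every cell.

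| Inputs | Kernel induced by SORF | Gaussian kernel |
|---|---|---|
| arbitrary | $\Theta(1\wedge D/M)$, for $M\le D2^{D/4-2}$ | $\Theta(1)$ |
| unit ball | $\widetilde O(1/M)$ | $\widetilde\Theta(1/M+1/D)$ |

Our main result is the top left entry. There the features are exactly unbiased for the kernel, so dependence alone causes the loss.

Section 2 describes the estimator and earlier work, and Section 3 states the results. Complete proofs are in the Appendix.

**Notation.** We write $a\wedge b$ for the minimum and $A_\lambda=A+\lambda I$. The symbol $\lesssim$ hides universal constants, and a tilde hides logarithmic factors. The norm of $L^2(\rho_X)$ is $\|\cdot\|_\rho$.

## 2 Learning with Stochastic Gradients and Structured Features

Let $(x_i,y_i)_{i\le n}$ be independent samples from a distribution $\rho$ on $\mathbb R^D\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. The excess squared loss of $f$ is $\|f-f_\rho\|_\rho^2$. Given frequencies $\omega_j$, and independent offsets $\theta_j$ uniform on $[0,2\pi]$, set
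$$\phi_M(x)=M^{-1/2}\big(\cos(\langle\omega_j,x\rangle+\theta_j)\big)_{j\le M}.$$
Let $\mathcal F_M$ be the span of these $M$ functions. The estimator of [1] is $\widehat f=\langle\widehat w_{T+1},\phi_M\rangle\in\mathcal F_M$, where
$$\widehat w_1=0,\qquad \widehat w_{t+1}=\widehat w_t-\frac\gamma b\sum_{i\in\mathcal B_t}\big(\langle\widehat w_t,\phi_M(x_i)\rangle-y_i\big)\phi_M(x_i).\tag{1}$$
Each mini-batch $\mathcal B_t$ consists of $b$ indices drawn uniformly with replacement.

### 2.1 From Hadamard Products to Features and Kernels

Let $D=2^d\ge8$. We index coordinates by $\mathbb F_2^d$ in binary order and put $H_{ja}=D^{-1/2}(-1)^{j\cdot a}$. A *block with $q$ rounds* is the matrix
$$W=\sqrt D\,H\Sigma_q\Pi_q\cdots H\Sigma_2\Pi_2\,H\Sigma_1.\tag{2}$$
The $\Sigma_i$ are independent diagonal matrices of uniform signs. The $\Pi_i$ are permutation matrices, either fixed or random and independent of the signs. The frequencies are the first $M$ rows of $K=\lceil M/D\rceil$ independent blocks.

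**Example 1.** SORF is the case $q=3$, $\Pi_i=I$. Taking $q=2$ and a uniform $\Pi_2$ gives Fastfood [3] with signs in place of its Gaussian diagonal, and without row rescaling.

All rows have norm $\sqrt D$, and they have a common law because $\Sigma_q$ is uniform. Writing $\omega$ for one row, two kernels are relevant:
$$k(x,x')=\tfrac12\mathbb E\cos\langle\omega,x-x'\rangle,\qquad k_G(x,x')=\tfrac12e^{-\|x-x'\|^2/2}.$$
The first equals $\mathbb E\langle\phi_M(x),\phi_M(x')\rangle$ and is the kernel that [1] associates with the features. We denote its integral operator on $L^2(\rho_X)$ by $L$. The second is the kernel that SORF is designed to approximate, and we denote its RKHS by $\mathcal H_G$.

### 2.2 Computational complexity

For fixed $q$, evaluating $\phi_M$ takes time $O((D+M)\log D)$, against $O(DM)$ for dense frequencies. If $M\simeq\sqrt n$ sufficed, one pass would cost $O(n(D+\sqrt n)\log D)$. If $M\simeq D\sqrt n$ is needed, nothing is gained over dense independent features.

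### 2.3 Related approaches

Optimal rates with random features are known for ridge regression [4, 5], SGD [1] and general spectral methods [6]. All these results assume independent features.

The work on fast transforms closest to ours concerns the approximation of kernel values. Cherapanamjeri and Nelson [7] obtain uniform bounds using Gaussian diagonals. Mahabadi, Silwal and Wagner [8] prove near-subgaussian concentration for Fastfood at every distance, and note that no comparable bound is established for SORF. Yu et al. [2] bound the bias of SORF and leave its variance and concentration open. Products of Hadamard and sign matrices are analyzed for inner product estimation in [9] and compared with uniform rotations in [10]. Orthogonal frequencies of fixed length are known to produce a Bessel kernel instead of a Gaussian one [11], which is the effect behind our second lower bound.

An error of $M^{-1/2}$ in kernel values does not by itself give excess risk $1/M$. Likewise, a biased kernel does not by itself prevent learning, since the weights are fitted. We know of no earlier minimax-rate guarantee or excess risk lower bound for SORF.

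## 3 Main Results

We begin with arbitrary input distributions, as in [1], and then turn to bounded inputs.

### 3.1 Worst case results

**Assumption 1.** $\mathbb E[y^2\mid x]\le B^2$ almost surely.

**Assumption 2.** $f_\rho=L^rg$ for some $r\in[1/2,1]$ and $\|g\|_\rho\le R$.

For $r=1/2$ this says that $f_\rho$ lies in the RKHS of $k$. We impose no capacity condition, which is the case $\alpha=1$ of [1]. The minimax rate is then $\varepsilon_n=n^{-2r/(2r+1)}$, and [1] uses $\widetilde O(1/\varepsilon_n)$ features to reach it.

We now define the hard distribution. Fix $1\le d_0\le D/4$. For $u\in\{0,1\}^{d_0}$, let $v_u\in\{0,1\}^D$ repeat each bit of $u$ four times and end with zeros. Put
$$x_u=\pi\,2^{-q}D^{(q-1)/2}\,v_u.$$
Let $\mu$ be any rotation invariant law with $\int\|\zeta\|^2d\mu(\zeta)\le1$, such as $N(0,I/D)$ or the uniform law on the unit ball. Let $U$ equal $0$ with probability $1/2$ and be uniform on $\{0,1\}^{d_0}$ otherwise. With $\zeta\sim\mu$ independent of $U$, set
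$$x=x_U+\zeta,\qquad y=f_\rho(x)=k(0,x).\tag{3}$$

**Theorem 1.** *The distribution (3) satisfies Assumptions 1 and 2 with $B=1$, $R=3$ and every $r\in[1/2,1]$. If $K+1\le2^{d_0-1}$, then for every realization of the signs, permutations and offsets,*
$$\inf_{f\in\mathcal F_M}\|f-f_\rho\|_\rho^2\ \ge\ \frac{2^{-2q-5}}{K+2},\qquad K=\lceil M/D\rceil.$$

The labels are noiseless, and all hypotheses of [1] except independence hold with constants free of $D$. Since the bound concerns the whole span, no choice of step-size, batch size or stopping time avoids it. Since it holds for every realization, learning the signs and permutations from the data does not help either.

The same points show that SORF has no analogue of the distance-free concentration of [8], even around its own mean. For $u\ne0$, the block average $D^{-1}\sum_j\cos\langle\omega_j,x_u\rangle$ takes only the values $\pm1$ and has variance $7/16$ in every dimension (Lemma 1).

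To state the matching upper bound, assume $n\ge2$ and
$$\gamma\le1,\qquad \gamma(1+\log T)\le b/2,\qquad 1\le\gamma T\le \frac n{48\log(nM)},\tag{4}$$
and write
$$\mathcal V=B^2\Big(\frac{\gamma(1+\log T)}b+\frac{\gamma T}n\Big).$$
Expectations below are over the features, the data and the mini-batches.

**Theorem 2.** *Under Assumptions 1 and 2 and condition (4),*
$$\mathbb E\|\widehat f-f_\rho\|_\rho^2\lesssim\mathcal V+R^2\Big(\frac1{(\gamma T)^{2r}}+\frac\Gamma M\Big)\tag{5}$$
*with $\Gamma=D$. If the frequencies are instead independent copies of $\omega$, then (5) holds with $\Gamma=1$.*

In the corollaries we suppose that $96\log(nM)\le\sqrt n$ and take
$$\gamma=1,\qquad T=\lceil n^{1/(2r+1)}\rceil,\qquad b=\lceil2(1+\log T)/\varepsilon_n\rceil.$$
This choice satisfies (4), uses $O(\log n)$ passes, and gives $\mathcal V\lesssim B^2\varepsilon_n$.

**Corollary 1.** *Fix $q$. Then $M\simeq D/\varepsilon_n$ features suffice for expected excess risk $O(\varepsilon_n)$. Conversely, for large $n\le2^{D/4}$, every estimator with values in $\mathcal F_M$ needs $M=\Omega(D/\varepsilon_n)$ to reach this risk on (3) with $d_0=D/4$. In particular, the rate $1/\sqrt n$ takes $\Theta(D\sqrt n)$ features.*

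### 3.2 Refined analysis for bounded inputs

For SORF, the hard distribution can be placed in a ball of radius $O(D\sqrt{\log(K+1)})$. The next result shows that, for $n$ polynomial in $D$, a polynomial loss requires a polynomially large radius.

**Assumption 3.** The features are SORF, and $\|x\|\le\Lambda$ almost surely for some $\Lambda\ge1$.

**Theorem 3.** *Under Assumptions 1–3 and condition (4), the bound (5) holds with $\Gamma=(\Lambda^2+\log n)^{84}$.*

We have not optimized the exponent. The bound is free of $D$ and holds for any number of blocks.

We next consider targets in the Gaussian RKHS. On arbitrary inputs the error need not vanish at all. Indeed, by Lemma 1 every feature takes equal values at $0$ and $2x_u$, whereas $k_G(0,\cdot)$ does not. On the unit ball the error is determined up to logarithms.

**Theorem 4.** *Let $m=M\wedge D$.*

*(i) There are $\rho_X$ on the unit ball and $f_\rho$ with $\|f_\rho\|_{\mathcal H_G}=1$ such that, for every $M$ and every realization of the features,*
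$$\inf_{f\in\mathcal F_M}\|f-f_\rho\|_\rho^2\ge\frac1{16eD}.$$
*For each $M\le D/2$ there is another such pair for which the expected infimum is at least $1/(8eM)$.*

*(ii) Under Assumptions 1 and 3 and condition (4), if $\|f_\rho\|_{\mathcal H_G}\le R$, then*
$$\mathbb E\|\widehat f-f_\rho\|_\rho^2\lesssim\mathcal V+R^2\Big(\frac1{\gamma T}+\frac{\Lambda^4\log^2(2m)}m\Big).$$

Thus blocks after the first improve the worst case by at most a logarithmic factor. The remedy is to enlarge the block. Padding the inputs with zeros increases $D$, and it changes neither the radius nor the Gaussian kernel.

**Corollary 2.** *Under Assumptions 1 and 3 with $\Lambda$ fixed, the following hold.*

1. *Under Assumption 2, the rate $\varepsilon_n$ is attained with $\widetilde O(1/\varepsilon_n)$ features.*
2. *On the unit ball of $\mathcal H_G$, the rate $1/\sqrt n$ is attained with $M\simeq\sqrt n\log^2n$ if $D\gtrsim\sqrt n\log^2n$. If $D=o(\sqrt n)$, no number of features attains it.*
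3. *After padding to dimension of order $D+\sqrt n\log^2n$, a single block attains the rate $1/\sqrt n$ on that ball, in total time $\widetilde O(n(D+\sqrt n))$.*

Theorem 3 rests on the following general property of SORF.

**Theorem 5.** *Let $J$ be any fixed set of $m$ rows of a SORF block. Every polynomial $F$ on $\mathbb R^D$ of degree at most $\ell$ satisfies*
$$\operatorname{Var}\Big(\frac1m\sum_{j\in J}F(\omega_j)\Big)\lesssim\frac{\ell^{84}}m\operatorname{Var}F(\omega).$$

Some dependence on the degree is necessary. The function $\cos\langle\omega,x_u\rangle$ agrees with a polynomial on the finite support of $\omega$, and averaging over a block does not reduce its variance.

### 3.3 Sketch of the Proof

Theorem 1 is arithmetic. Modulo 2, the matrix $\sqrt DH$ has rank one. Tracking parities through (2) shows that all rows of a block restrict to the *same* character of $\mathbb F_2^{d_0}$ on the centers $x_u$. The target has a spike at $u=0$, and $K$ characters approximate a spike only to squared error of order $1/K$.

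For the upper bounds we condition on the first two rounds. The rows are then rotated vertices of the cube, and functions on the cube can be identified with multilinear Gaussian polynomials, as in [12]. The first two rounds decorrelate the rows (Lemma 3). They also make low degree harmonic polynomials nearly multilinear (Lemma 4 and the proof of Theorem 5). The comparison of SGD with batch gradient descent and ridge regression follows the approach of [1, 13].

## 4 Conclusions

The guarantees of [1] extend to SORF on bounded inputs. Without that restriction they lose exactly a factor $D$, the whole gain of the fast transform. For Gaussian targets, stacked blocks stall at error $1/D$, while a single padded block does not.

Our upper bounds hold in expectation and use no capacity condition. We have not located the exact radius at which the loss begins. The lower bounds do not cover transforms with Gaussian diagonals or random row lengths.

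## A Appendix

### A.1 Preliminary definitions

**Operators.** Define $S:\mathbb R^M\to L^2(\rho_X)$ by $Sw=\langle w,\phi_M\rangle$. Put $C=S^*S$, $L_M=SS^*$ and $\widehat C=\frac1n\sum_i\phi_M(x_i)\phi_M(x_i)^\top$. All have norm at most one, and $\mathbb EL_M=L$.

**Gaussian space.** For a possibly complex function $F$ of $z\sim N(0,I_D)$, we write $\|F\|$ for its $L^2$ norm. Let $\mathrm{He}_\nu$, $\nu\in\mathbb N^D$, be the orthonormal Hermite polynomials. Those with $|\nu|=\ell$ span *level* $\ell$. We use the following standard facts.

- We have $\partial_a\mathrm{He}_\nu=\sqrt{\nu_a}\,\mathrm{He}_{\nu-e_a}$, so $\|\nabla F\|^2=\sum_\nu|\nu|\,|\langle F,\mathrm{He}_\nu\rangle|^2$. Orthogonal changes of variables preserve levels.
- A homogeneous harmonic polynomial of degree $\ell$ lies in level $\ell$. Such polynomials of different degrees are orthogonal on every centered sphere.
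- On a given centered sphere, a polynomial of degree at most $\ell$ agrees with a harmonic polynomial of degree at most $\ell$.
- The functions $x^\nu e^{-\|x\|^2/2}/\sqrt{2\,\nu!}$ form an orthonormal basis of $\mathcal H_G$.

By the first fact, a polynomial of degree at most $\ell$ satisfies, in any orthonormal coordinates,
$$\sum_{a_1,\dots,a_s}\|\partial_{a_1}\cdots\partial_{a_s}F\|^2\le\ell^s\|F\|^2.\tag{6}$$
Let $P$ be the orthogonal projection onto multilinear polynomials, which are spanned by the $\mathrm{He}_\nu$ with $\nu\in\{0,1\}^D$. A multilinear polynomial has the same $L^2$ norm under the Gaussian law and under the uniform law on $\{\pm1\}^D$.

**One SORF block.** Let $\sigma,\sigma',\epsilon$ be the diagonals of $\Sigma_1,\Sigma_2,\Sigma_3$. With $O=H\Sigma_2H\Sigma_1$ and $\chi_j=\operatorname{diag}((-1)^{j\cdot a})_a$, the rows are
$$\omega_j=O^\top\chi_j\epsilon.$$
For a set $J$ of $m$ rows, define
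$$F^O(z)=F(O^\top z),\qquad QF(z)=\frac1m\sum_{j\in J}F(\chi_jz).$$
The operator $Q$ is a contraction that is diagonal in the Hermite basis, so it commutes with $P$. We also use the rotated gradients $\partial'=H\Sigma_1\partial$ and $\partial''=O\partial$. The chain rule gives $\partial_a(F^O)=(\partial''_aF)^O$.

### A.2 Error decomposition

Set $\lambda=1/(\gamma T)$. Let $\widehat v_t$ be the iteration (1) with the full empirical gradient, and let $w_\lambda=C_\lambda^{-1}S^*f_\rho$. Then
$$\widehat f-f_\rho=S(\widehat w_{T+1}-\widehat v_{T+1})+S(\widehat v_{T+1}-w_\lambda)+(Sw_\lambda-f_\rho).$$
The norm of the last term is $\beta=\|\lambda(L_M+\lambda I)^{-1}f_\rho\|_\rho$. We bound it in two ways. Since $w_\lambda$ is the population ridge solution,
$$\beta^2\le\|Sw-f_\rho\|_\rho^2+\lambda\|w\|^2\qquad\text{for all }w.\tag{7}$$
With $h=L_\lambda^{-1}f_\rho$ we have $f_\rho=(L_M+\lambda I)h-(L_M-L)h$, and hence
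$$\beta\le\lambda\|h\|_\rho+\|(L_M-L)h\|_\rho.\tag{8}$$

### A.3 Lemmas

The first lemma describes the collapse of a block.

**Lemma 1.** *For every realization of (2) there is $\eta\in\mathbb F_2^{d_0}$ such that*
$$\langle\omega_j,x_u\rangle\equiv\pi\,(\eta\cdot u)\pmod{2\pi}\qquad\text{for all rows }j\text{ and all }u.$$
*With probability $p_q=2^{1-q}$ the vector $\eta$ is drawn uniformly, and otherwise it is zero.*

*Proof.* Call $v\in\mathbb Z^D$ *admissible* if its sum is divisible by 4 and its sum over each set $\{a:j\cdot a=1\}$ is even. Each group of four coordinates in $v_u$ is an affine plane of $\mathbb F_2^d$, so it meets such a set in 0, 2 or 4 points. Hence $v_u$ is admissible.

Let $v$ be admissible, let $\Sigma$ be a sign matrix, and put $v'=\frac12\sqrt DH\Sigma v$. Then
$$v'_j=\frac12\sum_av_a-\sum_{a:\Sigma_{aa}=-1}v_a-\sum_{a:j\cdot a=1}\Sigma_{aa}v_a\ \equiv\sum_{a:\Sigma_{aa}=-1}v_a\pmod 2.$$
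So the entries of $v'$ are integers with a common parity. Their sum is $\frac D2\Sigma_{00}v_0$, which is divisible by 4. Each set $\{a:j\cdot a=1\}$ has even size, so every permutation of $v'$ is admissible.

Applying this $q$ times shows that $Wx_u/\pi$ is an integer vector whose entries have a common parity. After the first round this parity is $\eta'\cdot u$, where $\eta'_i$ is the parity of the number of minus signs of $\Sigma_1$ in group $i$. Each later round multiplies it by the parity of the total number of minus signs in that round. These $q-1$ bits and $\eta'$ are independent and uniform. Take $\eta$ to be their product. ∎

The next lemma controls the first two terms of the decomposition for arbitrary fixed features.

**Lemma 2.** *Under Assumption 1 and condition (4), conditionally on the features, $\mathbb E\|\widehat f-f_\rho\|_\rho^2\lesssim\beta^2+\mathcal V$.*

*Proof.* First condition on the data. Let $\widehat{\mathcal E}$ be the empirical squared loss, $Y^2=\widehat{\mathcal E}(0)$, and $\delta_t=\widehat w_t-\widehat v_t$. Then $\delta_{t+1}=(I-\gamma\widehat C)\delta_t+\gamma\xi_t$, where the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le E_t/b$ and
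$$E_t:=\mathbb E\,\widehat{\mathcal E}(\widehat w_t)=\widehat{\mathcal E}(\widehat v_t)+\mathbb E\|\widehat C^{1/2}\delta_t\|^2.$$
Gradient descent does not increase the loss, so $\widehat{\mathcal E}(\widehat v_t)\le Y^2$. Since $s(1-s)^{2i}\le1/(i+1)$ on $[0,1]$,
$$\mathbb E\|\widehat C^{1/2}\delta_{t+1}\|^2\le\frac{\gamma(1+\log T)}b\max_{i\le t}E_i.$$
By (4) and induction, $E_t\le2Y^2$. Therefore
$$\mathbb E\|\delta_{T+1}\|^2\le\frac{2\gamma^2TY^2}b,\qquad\mathbb E\|\widehat C_\lambda^{1/2}\delta_{T+1}\|^2\le\frac{4Y^2\gamma(1+\log T)}b.\tag{9}$$
On the event $\mathcal G=\{C_\lambda\preceq2\widehat C_\lambda\}$, this bounds the first term of the decomposition.

For the second term, put
$$G(s)=\gamma\sum_{i=0}^{T-1}(1-\gamma s)^i,\qquad\bar\xi=\frac1n\sum_i\big(y_i-Sw_\lambda(x_i)\big)\phi_M(x_i)-\lambda w_\lambda.$$
Then
$$\widehat v_{T+1}-w_\lambda=G(\widehat C)\bar\xi+\big(\lambda G(\widehat C)-(I-\gamma\widehat C)^T\big)w_\lambda.$$
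On $[0,1]$ we have $0\le(s+\lambda)G(s)\le2$ and $0\le(s+\lambda)(1-\gamma s)^T\le\lambda$. So on $\mathcal G$,
$$\|S(\widehat v_{T+1}-w_\lambda)\|_\rho\le4\|C_\lambda^{-1/2}\bar\xi\|+4\lambda\|C_\lambda^{-1/2}w_\lambda\|.$$
As $w_\lambda=S^*(L_M+\lambda I)^{-1}f_\rho$, the last term is at most $4\beta$. Over the data, $\bar\xi$ is centered, and the risk of $Sw_\lambda$ is at most that of zero. Hence $\mathbb E\|C_\lambda^{-1/2}\bar\xi\|^2\le B^2/(n\lambda)$.

It remains to treat $\mathcal G^c$. The matrix Chernoff bound [14, Theorem 1.1] implies the following. A sum of independent positive semidefinite $M\times M$ matrices, each of norm at most $c$ and with total mean $I$, has an eigenvalue below $1/2$ with probability at most $Me^{-1/(8c)}$. Apply this to
$$\tfrac1nC_\lambda^{-1/2}\big(\phi_M(x_i)\phi_M(x_i)^\top+\lambda I\big)C_\lambda^{-1/2},\qquad c=2/(n\lambda).$$
By (4), $\mathbb P(\mathcal G^c)\le n^{-3}$. We always have $\|\widehat v_{T+1}\|^2\le\gamma TY^2$. Together with (9), this bounds the expected error given the inputs by $6\gamma TB^2$. Since $\mathcal G$ depends only on the inputs, $\mathcal G^c$ contributes $O(\mathcal V)$. ∎

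The remaining lemmas concern one SORF block.

**Lemma 3.** *If $F$ and $\nabla F$ are square integrable, then $\mathbb E_O\|QPF^O-\mathbb EF(z)\|^2\le\frac5m\|\nabla F\|^2$.*

*Proof.* We first show that a homogeneous harmonic polynomial $p$ of degree $\ell\ge1$ satisfies
$$\mathbb E\|Qp^O\|^2\le\frac{5\ell}m\|p\|^2.\tag{10}$$
Fix $j\ne0$ and let $\tilde p(z)=p(\Sigma_1Hz)$. The matrix $\tau_j=H\chi_jH$ swaps the coordinates in each pair $\{a,a+j\}$. Moreover $\Sigma_2\tau_j\Sigma_2=\operatorname{diag}(\sigma'_a\sigma'_{a+j})\,\tau_j$ carries one independent uniform sign per pair. Averaging over these signs gives the projection $P_j$ onto the $\mathrm{He}_\nu$ for which every $\nu_a+\nu_{a+j}$ is even. This projection commutes with the swap, so
$$\big|\mathbb E_{\Sigma_2}\langle p^O,p^O\circ\chi_j\rangle\big|=\big|\langle\tilde p,(P_j\tilde p)\circ\tau_j\rangle\big|\le\|P_j\tilde p\|^2.$$
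The quadratic form $\sum_a(\|\partial_a^2\,\cdot\|^2+\|\partial_a\partial_{a+j}\,\cdot\|^2)$ is diagonal in the Hermite basis. Its eigenvalue at $\nu$ is the sum over pairs of $(\nu_a+\nu_{a+j})(\nu_a+\nu_{a+j}-1)$, which is at least $|\nu|$ on the range of $P_j$. Thus
$$\ell\,\|P_j\tilde p\|^2\le\sum_a\big(\|\partial_a'\partial'_ap\|^2+\|\partial'_a\partial'_{a+j}p\|^2\big).$$
Put $\Delta_j=\sum_c(-1)^{j\cdot c}\partial_c^2$. For every $j$, including $j=0$,
$$D\,\partial'_a\partial'_{a+j}=\Delta_j+\sum_{c\ne c'}\pm\sigma_c\sigma_{c'}\partial_c\partial_{c'},$$
with deterministic signs $\pm$. Distinct monomials in $\sigma$ are orthogonal, $\Delta_0p=0$, and $\sum_{c,c'}\|\partial_c\partial_{c'}p\|^2=\ell(\ell-1)\|p\|^2$. Hence, for $j\neq0$,
$$\ell\,\mathbb E\|P_j\tilde p\|^2\le\frac1D\|\Delta_jp\|^2+\frac{4\ell(\ell-1)}D\|p\|^2.$$
By Parseval's identity, $\frac1D\sum_j\|\Delta_jp\|^2=\sum_c\|\partial_c^2p\|^2\le\ell(\ell-1)\|p\|^2$. Now
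$$\|Qp^O\|^2=m^{-2}\sum_{j,j'\in J}\langle p^O,p^O\circ\chi_{j+j'}\rangle.$$
For each $j$, the expected sum over $j'$ has modulus at most $(1+5(\ell-1))\|p\|^2$. This proves (10).

The operators in the lemma preserve levels, so it suffices to treat $F$ in a level $\ell\ge1$. Let $F_{\rm rad}$ be its average over rotations. This function has mean zero and is even in each coordinate, so $PF_{\rm rad}=0$ and $\|QPF^O\|\le\|Q(F-F_{\rm rad})^O\|$. On each centered sphere, $F-F_{\rm rad}$ is an orthogonal sum of harmonics of degrees $1,\dots,\ell$. By homogeneity, (10) also holds for the norm on that sphere. Summing over degrees and integrating over the radius gives the bound $\frac{5\ell}m\|F\|^2=\frac5m\|\nabla F\|^2$. ∎

**Lemma 4.** *Let $p$ be a harmonic polynomial of degree at most $\ell$. For all indices $j_1,\dots,j_s$, not necessarily distinct,*
$$\mathbb E\|\partial''_{j_1}\cdots\partial''_{j_s}p\|^2\le(2\ell^7)^s\,D^{\lfloor s/4\rfloor-s}\,\|p\|^2.$$

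*Proof.* We may assume $s\le\ell$. We have $\sqrt D\,\partial''_j=\sum_a(-1)^{j\cdot a}\sigma'_a\partial'_a$. For $I\subseteq\{1,\dots,s\}$, write $X_{I,a}=\prod_{i\in I}(-1)^{j_i\cdot a}\partial'_a$. Substitute $X_a=\sum_it_iX_{\{i\},a}$ into the identity
$$\exp\Big(\sum_a\sigma'_aX_a\Big)=\exp\Big(\sum_a\log\cosh X_a\Big)\prod_a(1+\sigma'_a\tanh X_a),$$
and extract the coefficient of $t_1\cdots t_s$. This gives
$$D^{s/2}\,\partial''_{j_1}\cdots\partial''_{j_s}=\sum_{\mathcal I}c_{\mathcal I}\Bigg(\sum_{(a_I)\text{ distinct}}\ \prod_{\substack{I\in\mathcal I\\|I|\text{ odd}}}\sigma'_{a_I}X_{I,a_I}\Bigg)\prod_{\substack{I\in\mathcal I\\|I|\text{ even}}}\sum_aX_{I,a},$$
where $\mathcal I$ ranges over the partitions of $\{1,\dots,s\}$. The Taylor coefficients of $\tanh$ and $\log\cosh$ have modulus at most one. So $|c_{\mathcal I}|\le\prod_I|I|!\le s^s$, and $\sum_{\mathcal I}|c_{\mathcal I}|\le s^{2s}$.

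Fix $\mathcal I$. We bound the factor by which each kind of part multiplies the mean squared norm. In each case Cauchy–Schwarz and (6) also give a factor $\ell$ per derivative, hence $\ell^s$ in total.

*Odd parts.* Only these involve $\sigma'$. Each monomial in $\sigma'$ comes from at most $s^s$ tuples $(a_I)$, so together they contribute $s^s$.

*Even parts of size at least four.* Each is a sum of $D$ terms and contributes $D$.

*Pairs.* The pair $\{i,i'\}$ gives the operator $\sum_c\sigma_c\sigma_{c+u}\partial_c\partial_{c+u}$ with $u=j_i+j_{i'}$. If $u=0$, this is the Laplacian and the whole term vanishes. Suppose then that there are $\kappa\ge1$ pairs, with nonzero shifts $u_1,\dots,u_\kappa$. Their contribution is at most the largest number of tuples $(c_1,\dots,c_\kappa)$ that yield the same monomial $\prod_{c\in Z}\sigma_c$.

For such a tuple, the edges $\{c_i,c_i+u_i\}$ form a loopless multigraph whose vertices of odd degree are exactly $Z$. In particular $|Z|\le2\kappa$. A component that avoids $Z$ has at least two edges. We can therefore order the edges so that all but at most $\lfloor\kappa/2\rfloor$ of them touch $Z$ or an earlier edge. There are at most $8\kappa$ choices of $c_i$ for an edge that does so, and $D$ choices for an exceptional edge. Counting also the orders and the exceptional sets, the number of tuples is at most
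$$\kappa!\,2^\kappa(8\kappa)^\kappa D^{\lfloor\kappa/2\rfloor}\le(2s)^sD^{\lfloor\kappa/2\rfloor}.$$

Each factor $D$ above uses at least four of the $s$ indices. So the operator multiplying $c_{\mathcal I}$, applied to $p$, has mean squared norm at most $(2s^2\ell)^sD^{\lfloor s/4\rfloor}\|p\|^2$. The triangle inequality and $s\le\ell$ complete the proof. ∎

The last lemma constructs weights for a Gaussian target.

**Lemma 5.** *Let $\|f\|_{\mathcal H_G}\le1$ and $\Lambda\ge1$. There are real random weights $(c_j)_{j\in J}$, depending on the block and its offsets, such that $\mathbb Ec_j^2\le2$ and, for all $\|x\|\le\Lambda$,*
$$\mathbb E\Big|\frac1m\sum_{j\in J}c_j\cos(\langle\omega_j,x\rangle+\theta_j)-f(x)\Big|^2\lesssim\frac{\Lambda^4\log^2(2m)}m.$$

*Proof.* We have $\mathbb E[\mathrm{He}_\nu(z)e^{\mathrm i\langle z,x\rangle}]=\mathrm i^{|\nu|}x^\nu e^{-\|x\|^2/2}/\sqrt{\nu!}$. Hence $f(x)=\mathbb E[A_0(z)e^{\mathrm i\langle z,x\rangle}]$ for some $A_0$ with $\|A_0\|\le1$. Let $A$ be the part of $A_0$ in levels up to $\ell=\lceil2\Lambda^2+\log m\rceil$, and set
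$$F_t(z)=A(z)e^{\mathrm it\langle z,x\rangle},\qquad t\in[0,1].$$
By the same identity, the squared norms of the levels of $e^{\mathrm i\langle z,x\rangle}$ form a Poisson law with mean $\|x\|^2$. Therefore
$$|f(x)-\mathbb EF_1|^2\le e^{(e-1)\Lambda^2-\ell}\le\frac1m,\qquad\|\nabla F_t\|^2\le2\ell+2\Lambda^2\le3\ell.\tag{11}$$

Put $\alpha_j=(PA^O)(\chi_j\epsilon)$. These numbers do not depend on $x$, and $\mathbb E|\alpha_j|^2\le1$. Let $\tilde x=Ox$, and let $X$ denote multiplication by $\langle z,\tilde x\rangle$. When multilinear polynomials are restricted to the cube, $PXP$ becomes multiplication by $\langle\epsilon,\tilde x\rangle$. Thus
$$\frac1m\sum_{j\in J}\alpha_je^{\mathrm i\langle\omega_j,x\rangle}=(QV)(\epsilon),\qquad V=e^{\mathrm iPXP}PA^O.\tag{12}$$
Since $\frac d{dt}PF_t^O=\mathrm iPXPF_t^O+\mathrm iPX(I-P)F_t^O$ and $e^{\mathrm itPXP}$ is unitary,
$$\|V-PF_1^O\|\le\int_0^1\|PX(I-P)F_t^O\|\,dt.$$
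For $F=\sum_\nu\widehat F_\nu\mathrm{He}_\nu$, the coefficient of $\prod_{a\in Z}z_a$ in $PX(I-P)F$ is $\sqrt2\sum_{a\in Z}\tilde x_a\widehat F_{1_Z+e_a}$. The multi-indices $1_Z+e_a$ with $a\in Z$ are all distinct. So Cauchy–Schwarz gives $\|PX(I-P)F\|^2\le2\|\tilde x\|_\infty^2\|\nabla F\|^2$, and by (11),
$$\|V-PF_1^O\|^2\le6\ell\|\tilde x\|_\infty^2.$$
Given $\Sigma_1$, each $\tilde x_a$ is a Rademacher sum with variance $\|x\|^2/D$. As in [15], Hoeffding's inequality and a union bound yield
$$\mathbb E\|\tilde x\|_\infty^2\lesssim\frac{\Lambda^2\log(2D)}D\le\frac{\Lambda^2\log(2m)}m.$$
Combining these bounds with (11) and Lemma 3,
$$\mathbb E|(QV)(\epsilon)-f(x)|^2\le3\Big(6\ell\,\mathbb E\|\tilde x\|_\infty^2+\frac{15\ell}m+\frac1m\Big)\lesssim\frac{\Lambda^4\log^2(2m)}m.$$
Finally take $c_j=2\operatorname{Re}(\alpha_je^{-\mathrm i\theta_j})$, so that $\mathbb Ec_j^2\le2$. Given the block, the average in the statement has mean equal to the real part of (12). The independent offsets add at most $2/m$ to its mean squared error. ∎

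### A.4 Proofs of Theorems

**Proof of Theorem 1.** By rotation invariance, $c_0=\int\cos\langle\omega,\zeta\rangle\,d\mu(\zeta)$ is the same for all $\omega$ of norm $\sqrt D$. The inequality $\cos t\ge1-t^2/2$ gives $c_0\in[1/2,1]$. Hence $\int k(\zeta,\cdot)\,d\mu(\zeta)=c_0k(0,\cdot)$, which means that $f_\rho=Lg$ with $g=c_0^{-1}\,d\mu/d\rho_X$. Since $\mu\le2\rho_X$, we have $\|g\|_\rho^2\le8$. As $\|L\|\le1$, Assumption 2 follows for every $r\in[1/2,1]$. Assumption 1 holds because $|y|\le1/2$.

For a function $f$, let $\bar f(u)=\int f(x_u+\zeta)\,d\mu(\zeta)$. By Lemma 1, a feature with offset $\theta$ in a block with vector $\eta$ has cluster means $c_0\cos\theta\,(-1)^{\eta\cdot u}$. The same lemma gives
$$\bar f_\rho(u)=\tfrac{c_0}2\big(1-p_q+p_q\mathbf 1_{u=0}\big).$$
Let $E$ consist of $0$ and the vectors $\eta$ of the $K$ blocks, so that $|E|\le K+1$. With $u$ uniform, define
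$$\Phi(\varphi)=\varphi(0)-\sum_{\eta\in E}\mathbb E_u\big[\varphi(u)(-1)^{\eta\cdot u}\big].$$
This functional vanishes on the characters indexed by $E$. Hence it vanishes on constants, and on $\bar f$ for every $f\in\mathcal F_M$. For $\varphi=\bar f_\rho-\bar f$ we obtain
$$\Phi(\varphi)=\tfrac{c_0p_q}2\big(1-|E|\,2^{-d_0}\big)\ge\tfrac{p_q}8.$$
On the other hand, the Cauchy–Schwarz and Jensen inequalities give
$$\Phi(\varphi)^2\le(1+|E|)\big(\varphi(0)^2+\mathbb E_u\varphi(u)^2\big)\le2(K+2)\|f-f_\rho\|_\rho^2.$$
So the error is at least $p_q^2/(128(K+2))$, as claimed. ∎

**Proof of Theorem 2.** By Assumption 2, $h=L_\lambda^{-1}f_\rho$ satisfies $\lambda\|h\|_\rho\le R\lambda^r$ and $\langle h,Lh\rangle_\rho\le R^2$. Define
$$F_x(\omega,\theta)=\cos(\langle\omega,x\rangle+\theta)\int h(x')\cos(\langle\omega,x'\rangle+\theta)\,d\rho_X(x').$$
Then $L_Mh(x)=\frac1M\sum_jF_x(\omega_j,\theta_j)$ has mean $Lh(x)$, and $\mathbb EF_x^2\le\langle h,Lh\rangle_\rho\le R^2$. The blocks are independent and have at most $D$ rows, so $\operatorname{Var}L_Mh(x)\le DR^2/M$. For independent frequencies the bound is $R^2/M$. Integrate over $x$, and apply (8) and Lemma 2. ∎

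**Proof of Theorem 5.** We may assume $\ell\ge1$ and $\mathbb EF(\omega)=0$. Put $\vartheta=(8\ell^7)^{12}/D$. If $\vartheta>1/2500$, then $m\le D\lesssim\ell^{84}$ and the claim follows from Cauchy–Schwarz. Otherwise, let $p$ be a harmonic polynomial of degree at most $\ell$ that agrees with $F$ on the sphere of radius $\sqrt D$.

For any harmonic polynomial $p_1$,
$$p_1^O(\epsilon)=\big(e^{\sum_a\epsilon_a\partial''_a}p_1\big)(0),\qquad(Pp_1^O)(\epsilon)=\Big(\prod_a(1+\epsilon_a\partial''_a)\,p_1\Big)(0).$$
The first identity is Taylor's formula. The second follows from Gaussian integration by parts and the mean value property. On polynomials of degree at most $\ell$, the operators $\partial''_a$ commute and are nilpotent, so
$$e^{\sum_a\epsilon_a\partial''_a}=\prod_a(1+\epsilon_a\partial''_a)\cdot\exp\Big(\sum_{i\ge2}\sum_a\frac{(-\epsilon_a\partial''_a)^i}i\Big).$$
The term $i=2$ is half the Laplacian, and it can be dropped on harmonic polynomials. Expand the remaining exponential. Its part of order $s\ge3$ is a sum of at most $2^sD^{\lfloor s/3\rfloor}$ monomials $\partial''_{j_1}\cdots\partial''_{j_s}$, with coefficients of modulus at most one. Lemma 4 and the triangle inequality give
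$$\Big(\mathbb E\big|p^O(\epsilon)-(Pp^O)(\epsilon)\big|^2\Big)^{1/2}\le\sum_{s\ge3}(8\ell^7)^{s/2}D^{-(s-2\lfloor s/3\rfloor-\lfloor s/4\rfloor)/2}\|p\|\le24\sqrt\vartheta\,\|p\|.\tag{13}$$
For the last step, the integer $s-2\lfloor s/3\rfloor-\lfloor s/4\rfloor$ is at least $\lceil s/12\rceil$. So the term of order $s$ is at most $\vartheta^{\lceil s/12\rceil/2}\|p\|$.

Lemma 4 with $s=2$ also gives
$$\mathbb E\|(I-P)p^O\|^2\le\sum_a\mathbb E\|\partial_a''\partial_a''p\|^2\le\vartheta\|p\|^2.$$
Together with (13), this shows that
$$(\mathbb EF(\omega)^2)^{1/2}\ge(1-25\sqrt\vartheta)\|p\|\ge\|p\|/2.$$
Finally, $F(\omega_j)=p^O(\chi_j\epsilon)$, and each $\chi_j\epsilon$ is uniform on the cube. Apply (13) to each row and Lemma 3 to $p$. This yields
$$\mathbb E\Big|\frac1m\sum_{j\in J}F(\omega_j)-p(0)\Big|^2\le2\Big(576\,\vartheta+\frac{5\ell}m\Big)\|p\|^2\lesssim\frac{\ell^{84}}m\,\mathbb EF(\omega)^2.$$
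The left side is at least the variance. ∎

**Proof of Theorem 3.** We sharpen the variance bound in the proof of Theorem 2. The independent offsets contribute at most $R^2/M$. It remains to bound the variance of the average over the rows of
$$\mathbb E_\theta F_x(\omega,\theta)=\tfrac12\int h(x')\cos\langle\omega,x-x'\rangle\,d\rho_X(x').$$
Take $\ell=\lceil8e^2\Lambda^2+2\log n\rceil$. Write this function as $F_1+F_2$, where $F_1$ is obtained by replacing the cosine with its Taylor polynomial of degree $\ell-1$. Given $O$, the variable $\langle\omega,x-x'\rangle$ is a Rademacher sum with variance at most $4\Lambda^2$. By Khintchine's inequality, its moment of order $2\ell$ is at most $\ell!\,(8\Lambda^2)^\ell$. Hence
$$\mathbb EF_2^2\le\frac{(8\Lambda^2)^\ell}{\ell!}\|h\|_\rho^2\le e^{-\ell}\|h\|_\rho^2\le\lambda^2\|h\|_\rho^2\le R^2\lambda^{2r},$$
and consequently $\mathbb EF_1^2\le4R^2$. Applying Theorem 5 to $F_1$ in each of the independent blocks gives
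$$\operatorname{Var}L_Mh(x)\lesssim R^2\Big(\frac{\ell^{84}}M+\lambda^{2r}\Big).$$
Conclude with (8) and Lemma 2. ∎

**Proof of Theorem 4.** (i) Let $\mu$ be uniform on the unit sphere, and take
$$\rho_X=\tfrac12(\delta_0+\mu),\qquad f_\rho(x)=\frac{\|x\|^2e^{-\|x\|^2/2}}{2\sqrt D}.$$
The basis in A.1 shows that $\|f_\rho\|_{\mathcal H_G}=1$. Every $f\in\mathcal F_M$ satisfies $\int f\,d\mu=c_0f(0)$, with $c_0$ as in the proof of Theorem 1. Thus
$$\frac{e^{-1/2}}{2\sqrt D}=\int(f_\rho-f)\,d\mu-c_0(f_\rho-f)(0)\le2\|f_\rho-f\|_\rho,$$
which is the first claim.

For the second claim, let $\rho_X$ be uniform on $2M$ standard basis vectors. The corresponding targets $x_ae^{-\|x\|^2/2}/\sqrt2$ have unit norm in $\mathcal H_G$. In $L^2(\rho_X)$ they are orthogonal, with squared norm $1/(4eM)$. A subspace of dimension at most $M$ captures at most half of their total squared norm. So one of them has expected error at least $1/(8eM)$.

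(ii) Apply Lemma 5 to $f_\rho/R$ in each of the first $\lfloor M/m\rfloor$ blocks, average the resulting functions, and multiply by $R$. At least $M/2$ rows are used, so the result equals $Sw$ with $\mathbb E\|w\|^2\le4R^2$. By convexity,
$$\mathbb E\|Sw-f_\rho\|_\rho^2\lesssim R^2\Lambda^4\log^2(2m)/m.$$
Conclude with (7) and Lemma 2. ∎

The corollaries follow by substituting the parameters of Section 3.1. For the converse in Corollary 1, Theorem 1 shows that error at most $C'\varepsilon_n$ forces either $K+2\ge2^{-2q-5}/(C'\varepsilon_n)$ or $K+1>2^{D/4-1}\ge1/(2\varepsilon_n)$. Since $M>(K-1)D$, both cases give $M=\Omega(D/\varepsilon_n)$.
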